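\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{OPTIMAL ESTIMATION OF QUADRATIC MINIMAX\\ IN HIGH DIMENSIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ regression environments with $p$ covariates and $n$ observations each, and seek the linear predictor whose largest quadratic risk is smallest. We determine the exact asymptotic cost of estimating it when the environments are Gaussian, with arbitrary and unrelated covariance matrices. Let $p/n\to\gamma<1$ and $\log k=o(n)$. In the worst case, the best estimator inflates the optimal risk by the factor $(1-\gamma)^{-1}$. This is the factor for a single linear regression, so the additional environments come at no cost. The plug-in estimator is not optimal: as soon as $k\ge2$, its factor is exactly $(1-\gamma)^{-2}$. We construct two estimators that attain the optimal factor. The first has no tuning parameter, chooses its weights by a restricted likelihood criterion, and applies when $k\log n=o(n)$. The second covers the whole range of $k$. For sub-Gaussian environments, we also show that the relative excess risk of the plug-in estimator is of order $p/n+\sqrt{(\log k)/n}$, whereas uniform convergence gives $\sqrt{(p+\log k)/n}$. We apply the results to worst risk minimization in structural equation models.
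\end{abstract}

\section{Introduction}
When data come from several environments, a common aim is a predictor that does well in the least favourable one. This aim underlies maximin effects \citep{mb}, group distributionally robust optimization \citep{sagawa} and multi-distribution learning \citep{hjz}. \citet{kw} study it for quadratic risks without assuming any relation between the environments, and obtain consistency of the plug-in estimator outside a null set of parameters. This leaves two questions. How much risk is lost through estimation, and is the plug-in estimator the right one to use?

For one Gaussian environment the answer is classical. Least squares is minimax, and it multiplies the optimal risk by $(n-1)/(n-p-1)$; see \citet{mourtada}. For several environments, the guarantees for plug-in estimators rest on uniform convergence \citep{az,mo}. The dimension then enters through a term of order $\sqrt{p/n}$, and the faster rates in those papers concern regret in nearly homogeneous problems. A dependence of order $p/n$, up to logarithms, is known in neighbouring settings: for empirical risk minimization with one distribution \citep{cly}, and for multi-distribution classification with bounded label noise \citep{hsj}. \citet{sagawa} observed that the plug-in estimator overfits some environments more than others, and proposed an adjustment based on their sample sizes. Fast algorithms for the empirical problem are given by \citet{mp}. To our knowledge, the constant has not been determined for any $k\ge2$, either for the best estimator or for the plug-in estimator.

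We determine both constants. The difficulty is that the covariance matrices may be arbitrarily ill-conditioned relative to each other. An environment with a negligible Lagrange multiplier can then decide where the solution lies, so neither the solution nor its multipliers are stable. We condition on all samples but one, and treat the other environments as a convex penalty. For a fixed penalty, the relation between training and test error is that of generalized cross-validation \citep{cw}, established for convex penalties by \citet{bellec}. We make this relation uniform over the penalties that the minimax problem can produce, and use it to correct the weights of the environments.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:est} states the results and describes the estimators. Section~\ref{sec:sem} treats structural equation models, and Section~\ref{sec:proof} contains the proofs.

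\section{The problem}\label{sec:problem}
An environment is a random pair $(X_u,Y_u)\in\R^p\times\R$, $1\le u\le k$, whose second moment matrix $\Sigma_u$ is positive definite. Its risk is $R_u(\beta)=\E[(Y_u-\beta^TX_u)^2]$. As in \citet{kw}, the objective is
\begin{equation}\label{general}
f(\beta)=\max_{1\le i\le m}\Big(\kappa_i+\sum_{u=1}^kw_i(u)R_u(\beta)\Big),
\end{equation}
with known weights and known intercepts $\kappa_i\ge0$. Except in Proposition~\ref{limits}(b), the weights are non-negative and each $i$ has a positive weight. Then $f$ has a unique minimizer $\beta^*$. We write $f^*=\min f>0$. The main case is the classical quadratic minimax,
\begin{equation}\label{classic}
f(\beta)=\max_{1\le u\le k}R_u(\beta).
\end{equation}
We observe $n$ i.i.d.\ copies of each $(X_u,Y_u)$, and the $k$ samples are independent.

\begin{defin}
The inflation factor of an estimator $\bar\beta$ is
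$$\Gamma(\bar\beta)=\sup_{\Sigma_1,\dots,\Sigma_k}\frac{\E f(\bar\beta)}{f^*},$$
where $(X_u,Y_u)\sim N(0,\Sigma_u)$ and the $\Sigma_u$ range over all positive definite matrices. We denote by $\Gamma^*$ the infimum of $\Gamma$ over all estimators.
\end{defin}

\section{Estimation of the population minimizer}\label{sec:est}
Denote
\begin{itemize}
\item $\gamma=p/n$ and $\ell=\log(kn)$,
\item $\hat R_u$, the empirical risk, and $\hat G_u$, the empirical second moment matrix of $X_u$,
\item $\hat f$, the objective with each $R_u$ replaced by $\hat R_u$, and
\item $\hat\beta=\arg\min\hat f$, the plug-in estimator.
\end{itemize}
Fix $\gamma_0<1$. The letters $c$ and $C$ stand for small and large positive constants. They may change between occurrences and, unless stated otherwise, depend only on $\gamma_0$. In all statements about $\Gamma$ we assume
$$k\ge2,\qquad \gamma\le\gamma_0,\qquad \ell\le cn .$$

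\subsection{Optimality}
Our main result is the following.

\begin{thm}\label{main}
For the classical problem \eqref{classic},
\begin{align}
\frac1{1-\gamma}&\le\Gamma^*\le\frac1{1-\gamma}+C\Big(\frac\ell n\Big)^{1/7},\label{opt}\\
\frac1{(1-\gamma)^2}&\le\Gamma(\hat\beta)\le\frac1{(1-\gamma)^2}+C\Big(\frac\ell n\Big)^{1/2}.\label{plug}
\end{align}
The upper bound in \eqref{plug} holds for every objective \eqref{general}, whatever $m$, the intercepts and the non-negative weights.
\end{thm}

\begin{rema}
Comparing $\hat R_u$ with $R_u$ uniformly in $\beta$ gives the factor $(1-\sqrt\gamma)^{-2}$, through the smallest eigenvalue of a Wishart matrix. At $\gamma=1/2$ this is about $11.7$. The true factor of the plug-in estimator is $4$, and the optimal factor is $2$. We do not claim that the exponent $1/7$ is sharp.
\end{rema}

Our proof of the exact constants uses normality. The linear dependence on $p/n$ needs neither normality nor a linear model.

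\begin{thm}\label{subg}
Suppose that $\E\exp\big((y^T\xi_u)^2/M^2\big)\le2$ for all $u$ and all unit vectors $y$, where $\xi_u=\Sigma_u^{-1/2}(X_u^T,Y_u)^T$. If $t\ge1$ and $p+t+\log k\le cn$, then for every objective \eqref{general}, with probability at least $1-Ce^{-t}$,
$$f(\hat\beta)-f^*\le Cf^*\Big(\frac pn+\sqrt{\frac{t+\log k}n}\Big).$$
Here $c$ and $C$ depend only on $M$.
\end{thm}

The next result shows that neither the restriction on $k$ nor the restriction on the signs of the weights can be dropped. Together with \eqref{opt}, it also accounts for both terms in Theorem~\ref{subg}.

\begin{prop}\label{limits}
(a) For \eqref{classic}, $\Gamma^*\ge1+c\sqrt{(\log k)/n}$.

(b) For $f=\max(R_1,4-R_2)$, which has one negative weight, $\Gamma^*\ge1+\sqrt\gamma/20$.
\end{prop}

\subsection{The corrected plug-in estimator}
For non-zero $\lambda\in[0,\infty)^k$, let $\beta_\lambda$ minimize $\sum_u\lambda_u\hat R_u$, let $\hat h(\lambda)$ be the minimum, and put $\hat G_\lambda=\sum_u\lambda_u\hat G_u$. By duality, the plug-in estimator for \eqref{classic} is $\beta_\lambda$ at a maximizer of $\hat h$ over the probability simplex $\Delta_k$. We instead take
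\begin{equation}\label{reml}
\check\lambda\in\arg\max_{\lambda\in\Delta_k}\Big((n-p)\log\hat h(\lambda)+\log\det\hat G_\lambda\Big),\qquad\check\beta=\beta_{\check\lambda}.
\end{equation}
This is a smooth concave problem in $k$ variables. The criterion has the form of the restricted likelihood deviance of \citet{pt}.

\begin{thm}\label{remlthm}
For \eqref{classic}, if $k\log n\le cn$, then
$$\Gamma(\check\beta)\le\frac1{1-\gamma}+C\sqrt{\frac{k\log n}n}.$$
\end{thm}

In particular, for fixed $k$ and $\sqrt{n\log n}\ll p\ll n$, the determinant in \eqref{reml} halves the worst-case relative excess risk.

\subsubsection{Algorithm for many environments}
For larger $k$ we combine sample splitting with the multiplicative weights method of \citet{fs}. Let $\eta>0$ be small.
\begin{itemize}
\item Set aside $\lceil\eta n\rceil$ observations from each environment, and let $\tilde R_u$ be their empirical risks. Compute $\hat R_u$ and $\hat s=\min\hat f$ from the remaining observations.
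\item Let $\cG=\{\eta^5(1+\eta^3)^j:j=0,1,\dots\}\cap(0,1/\eta]$. For $S\subset\{1,\dots,k\}$ and positive weights $\mu=(\mu_u)_{u\in S\cup\{0\}}$, let $\beta_{S,\mu}$ minimize
$$F_{S,\mu}=\sum_{u\in S}\mu_u\hat R_u+\mu_0\max_{v\notin S}\hat R_v,$$
where an empty maximum is zero. Call $\beta_{S,\mu}$ a \emph{candidate} if $|S|\le\eta^{-4}$ and all entries of $\mu$ lie in $\cG$.
\item Start from the uniform $\lambda^1\in\Delta_k$. For $j=1,\dots,J=\lceil\eta^{-13}\log k\rceil$, let $\beta_j$ minimize $\sum_u\lambda^j_u\tilde R_u$ among the candidates with $S=\{u:\lambda^j_u\ge\eta^4\}$. Define $\lambda^{j+1}\in\Delta_k$ by $\lambda_u^{j+1}\propto\lambda_u^j\exp\big(\eta^{12}\tilde R_u(\beta_j)/\hat s\big)$.
\item Return $\tilde\beta=J^{-1}\sum_j\beta_j$.
\end{itemize}

\begin{thm}\label{many}
For \eqref{classic}, if $(\ell/n)^{1/7}\le\eta\le c$, then $\Gamma(\tilde\beta)\le(1-\gamma)^{-1}+C\eta$. The algorithm solves at most $\exp(\eta^{-5})\log k$ convex programs.
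\end{thm}

The choice $\eta=\max\{(\log n)^{-1/5},(\ell/n)^{1/7}\}$ attains the optimal factor asymptotically with at most $n\log k$ convex programs. The powers of $\eta$ are chosen for the proof and are not meant as practical advice.

\section{An application to structural equation models (SEMs)}\label{sec:sem}
Consider the model
$$\begin{bmatrix}X^A\\Y^A\end{bmatrix}=B\begin{bmatrix}X^A\\Y^A\end{bmatrix}+\epsilon+A,$$
where $B$ is a fixed unknown matrix with $I-B$ invertible, $\epsilon$ is centred non-degenerate Gaussian noise, and the shift $A\in\R^{p+1}$ is independent of $\epsilon$. We observe environments generated by centred Gaussian shifts $A_1,\dots,A_k$. Let $R_A$ be the risk under the shift $A$. Following \citet{kw}, let $\mathcal S$ consist of all shifts, Gaussian or not, such that $\E[AA^T]\preceq\E[A_uA_u^T]$ for some $u$.

\begin{prop}
The bounds \eqref{opt} and \eqref{plug} and Theorems~\ref{remlthm} and~\ref{many} remain true if $f$ is the worst risk $\sup_{A\in\mathcal S}R_A$ and the supremum defining $\Gamma$ is taken over all such SEMs.
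\end{prop}
\begin{proof}
We have $R_A(\beta)=z^T(\E[\epsilon\epsilon^T]+\E[AA^T])z$ with $z=(I-B)^{-T}(-\beta^T,1)^T$. Hence $\sup_{A\in\mathcal S}R_A=\max_uR_{A_u}$, which is a case of Proposition~3 of \citet{kw}. The observed environments are Gaussian, so the upper bounds apply. Conversely, any positive definite $\Sigma_1,\dots,\Sigma_k$ arise from $B=0$, $\epsilon\sim N(0,\sigma^2I)$ and $A_u\sim N(0,\Sigma_u-\sigma^2I)$ with $\sigma$ small. So the lower bounds apply as well.
\end{proof}

\section{Proofs of the theorems}\label{sec:proof}
We first fix notation, recall three Gaussian inequalities and prove four lemmas.

Put $d=p+1$ and $b_u(\beta)=\Sigma_u^{1/2}(-\beta^T,1)^T$. The map $b_u$ is a bijection onto an affine hyperplane of $\R^d$ that misses the origin. Let $Z_u$ be the $n\times d$ matrix whose rows are the observed copies of $\xi_u^T$, and let $W_u=Z_u^TZ_u/n$. Then
$$R_u(\beta)=\|b_u(\beta)\|^2,\qquad\hat R_u(\beta)=b_u(\beta)^TW_ub_u(\beta).$$
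Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Put
$$K_u=\max(\|W_u\|_\op,\|W_u^{-1}\|_\op),\qquad \bar K=\max_uK_u,\qquad \eps_t=\sqrt{t/n}.$$
We drop the index $u$ when only one environment is involved. Except in Lemma~\ref{reduction} and the proof of Theorem~\ref{subg}, $Z$ has independent standard normal entries and $d/n\le(1+\gamma_0)/2$.

\begin{itemize}
\item[(G1)] We have $\P(\|Z\|_\op>\sqrt n+\sqrt d+s)\le e^{-s^2/2}$ for $s\ge0$ \citep{ds}, and $\P\big(\|W^{-1}\|_\op^{1/2}\ge ens/(n-d+1)\big)\le s^{-(n-d)}$ for $s\ge1$ \citep[Proposition~10.4]{hmt}. Hence there is a constant $K_0$ with $\P(K>K_0)\le2e^{-cn}$, and $\E K^q\le C^q$ for $1\le q\le cn$. In particular $\E\bar K^4\le C$.
\item[(G2)] For $q\ge2$, $(\E|F-\E F|^q)^{1/q}\le C\sqrt q\,(\E\|\nabla F\|^q)^{1/q}$ \citep{pisier}. By (G1), if $\|\nabla F(Z)\|\le CK^C/\sqrt n$, then $\operatorname{Var}F\le C/n$ and $\P(|F-\E F|>C\eps_t)\le e^{-t}$ for $2\le t\le cn$.
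\item[(G3)] For a standard normal vector $z$ and a vector field $U$ of the same dimension, $\E(z^TU-\operatorname{div}U)^2\le\E\|U\|^2+\E\|\nabla U\|^2$. This is the second order Stein inequality; see \citet{bz}.
\end{itemize}
Both (G2) and (G3) hold in Gaussian Sobolev spaces. We apply them to functions that are locally Lipschitz on the matrices of full rank. The remaining matrices form an algebraic set of codimension at least two, so they do not affect weak differentiability.

By (G1) and the Cauchy--Schwarz inequality, if an estimator always satisfies $f(\bar\beta)\le L\bar K^2f^*$ for a number $L$, then for every event $\mathcal E$,
\begin{equation}\label{bad}
\E[f(\bar\beta)1_{\mathcal E}]\le CL\,\P(\mathcal E)^{1/2}f^*.
\end{equation}

The first lemma concerns a fixed convex penalty. Its identities, and their derivation from Stein's formula, are in essence those of \citet{bellec}. We give a proof because we need exponential tails, uniformly in the penalty.

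Let $\varphi$ be a proper closed convex function on $\R^d$ that is not minimized at $0$. Let $b$ minimize $\frac12b^TWb+\varphi(b)$, so that $b\ne0$, and put $v=b/\|b\|$. We call $\varphi$ \emph{regular} if it is smooth on an affine subspace and infinite elsewhere. In that case, let the columns of $N$ be a basis of the directions of the subspace, let $\Phi$ be the Hessian of $z\mapsto\varphi(b+Nz)$ at $0$, and put
$$H=N(N^TWN+\Phi)^{-1}N^T,\qquad\alpha=1-\tr(HW)/n.$$
Since $0\preceq H\preceq W^{-1}$, we have $1-d/n\le\alpha\le1$.

\begin{lemma}\label{core}
For each deterministic $\varphi$ as above there is a deterministic $a\in[1-d/n,1]$ with the following property. For every fixed unit vector $y$ and $2\le t\le cn$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{three}
|v^TWv-a^2|\le C\eps_t,\quad|y^T(Wv-av)|\le C\eps_t,\quad\|Wv-av\|\le a\sqrt{d/n}+C\eps_t.
\end{equation}
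If $\varphi$ is regular and quadratic on its subspace, then also $|\alpha-a|\le C\eps_t$ on this event.
\end{lemma}
\begin{proof}
Suppose first that $\varphi$ is regular. Put
$$Q=Z/\sqrt n,\quad r=Qv,\quad x=\|r\|^2=v^TWv,\quad P=I-vv^T,\quad\tau=\tr(PH)/n.$$
Note that $0\le\tau\le K$. Differentiating the first order condition gives $\mathrm db=-H(\mathrm dW)b$, hence $\mathrm dv=-PH(\mathrm dW)v$. With $\partial_{ij}=\partial/\partial Z_{ij}$, this reads
$$\sqrt n\,\partial_{ij}v=-PH(r_ie_j+v_jQ^Te_i),\qquad\partial_{ij}r=v_je_i/\sqrt n+Q\,\partial_{ij}v.$$
The derivatives of $v$, $r$ and $Wv$ with respect to $Z$ have operator norm at most $CK^C/\sqrt n$. Their rank is at most $n$, so their Frobenius norm is at most $CK^C$. Summing the displayed formulas and using $v^TP=0$, we get
\begin{equation}\label{div}
\sum_j\partial_{ij}v_j=-\sqrt n\,\tau r_i,\qquad\sum_i\partial_{ij}r_i=\sqrt n\,(\alpha v_j+\vartheta_j/n),
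\end{equation}
where $\vartheta=(v^THWv)v-HPWv$ has norm at most $2K^2$.

Write $F\approx F'$ if $|F-F'|\le K^C\zeta$ for some $\zeta$ with $\E\zeta^2\le C/n$. This relation is preserved by multiplication with factors bounded by $CK^C$, and it implies $\E|F-F'|\le C/\sqrt n$. Apply (G3) to $Z$ and the three fields $ry^T$, $(Qy)v^T$ and $rv^T$. By \eqref{div}, they give, respectively,
\begin{equation}\label{stein}
y^TWv\approx\alpha\,y^Tv,\qquad(1+\tau)\,y^TWv\approx y^Tv,\qquad(1+\tau)x\approx\alpha.
\end{equation}
Therefore, for every fixed unit vector $y$,
\begin{equation}\label{cancel}
\alpha^2y^Tv\approx\alpha\,y^TWv\approx(1+\tau)x\,y^TWv\approx x\,y^Tv.
\end{equation}

We now choose $y$ so that the factor $y^Tv$ can be cancelled. Let $b_0\neq0$ minimize $\frac12\|b\|^2+\varphi(b)$, and put $y_0=b_0/\|b_0\|$. Monotonicity of $\partial\varphi$ gives $(Wb-b_0)^T(b-b_0)\le0$. Thus
$$b_0^TWb+b_0^Tb\ge b^TWb+\|b_0\|^2\ge2\sqrt x\,\|b\|\|b_0\|,$$
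and so
$$\omega:=\frac{1+\tau}{2+\tau}(y_0^TWv+y_0^Tv)\ge\sqrt x\ge K^{-1/2}.$$
By \eqref{stein}, $\omega\approx y_0^Tv$. Hence \eqref{cancel} gives $\alpha^2\approx x$, and then $\alpha\approx\sqrt x$. By (G2), $\sqrt x=\|r\|$ has variance at most $C/n$. With $a=\E\alpha$, we conclude that
$$\alpha\approx a,\qquad x\approx a^2,\qquad\sqrt{\E x}\le a+C/\sqrt n.$$

Next put $g=Wv-\alpha v-\vartheta/n$. By \eqref{div}, $\sqrt n\,g_j=\sum_i(Z_{ij}r_i-\partial_{ij}r_i)$. Apply (G3) to column $j$ of $Z$ and the field $r$, conditionally on the other columns, and sum over $j$. This gives
$$n\,\E\|g\|^2\le d\,\E x+\E\|\nabla r\|^2\le d\,\E x+C.$$
Hence $\E\|Wv-av\|\le a\sqrt{d/n}+C/\sqrt n$. We also know that $|\E x-a^2|$ and $|\E y^T(Wv-av)|$ are at most $C/\sqrt n$. Now (G2) gives \eqref{three}. If $\varphi$ is quadratic, then $\mathrm d\tr(HW)=\tr\big((H-HWH)\mathrm dW\big)$, so (G2) applies to $\alpha$ as well.

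For general $\varphi$, let $\varphi_j$ be its Moreau envelope with parameter $1/j$, mollified so that its values change by at most $1/j$. Each $\varphi_j$ is smooth and convex. The corresponding minimizers converge to $b$ for every positive definite $W$. In particular, $\varphi_j$ is not minimized at $0$ when $j$ is large. Pass to a subsequence along which the constants $a$ converge, and apply Fatou's lemma.
\end{proof}

The next lemma describes the plug-in estimator from the viewpoint of one environment. It is deterministic.

\begin{lemma}\label{reduction}
Consider an objective \eqref{general}, suppose that all $W_v$ are positive definite, and fix $u$. The samples of the other environments determine a point $\beta^\circ$ and an increasing family $(\cC_s)_{s\in\R}$ of closed convex subsets of $\R^d$ such that one of the following holds.
\begin{itemize}
\item[(i)] $\hat\beta=\beta^\circ$.
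\item[(ii)] For some $s$, the vector $\hat y=b_u(\hat\beta)/\hat R_u(\hat\beta)^{1/2}$ minimizes $y^TW_uy$ over $\cC_s$.
\end{itemize}
Note that $\hat y^TW_u\hat y=1$ and $\|\hat y\|^2=R_u(\hat\beta)/\hat R_u(\hat\beta)$.
\end{lemma}
\begin{proof}
Let $\beta^\circ$ be the unique minimizer of the maximum of those terms of $\hat f$ that have $w_i(u)=0$. If there are none, put $\beta^\circ=0$. If only such terms are active at $\hat\beta$, then $\hat\beta$ minimizes their maximum locally, hence globally, and (i) holds.

Suppose instead that an active term has $w_i(u)>0$. Define
\begin{align*}
\Psi(\rho,\beta)&=\max_i\Big(\kappa_i+w_i(u)\rho^2+\sum_{v\ne u}w_i(v)\hat R_v(\beta)\Big),\\
\cC_s&=\text{closure of }\{b_u(\beta)/\rho:\ \rho>0,\ \Psi(\rho,\beta)\le s\}.
\end{align*}
The set $\cC_s$ is convex, because $\Psi$ is convex and the perspective map preserves convexity. Take $s=\hat f(\hat\beta)$. Then $\hat y\in\cC_s$. If $\hat y$ were not a minimizer, some $(\rho,\beta)$ would satisfy $\Psi(\rho,\beta)\le s$ and $\hat R_u(\beta)<\rho^2$. This would give $\hat f(\beta)\le s$, so $\beta=\hat\beta$ by strict convexity. The active term would then give $\Psi(\rho,\hat\beta)>s$, a contradiction.
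\end{proof}

The index $s$ in (ii) depends on $W_u$, so we need a bound that is uniform along the family.

\begin{lemma}\label{path}
Let $(\cC_s)$ be a deterministic increasing family of non-empty closed convex sets, and let $y_s$ minimize $y^TWy$ over $\cC_s$. For $2\le t\le cn$, with probability at least $1-Cne^{-t}$, every $s$ with $y_s^TWy_s=1$ satisfies
$$\|y_s\|^2\le(1-d/n)^{-2}+C\eps_t.$$
\end{lemma}
\begin{proof}
On the event $K\le K_0$, only the sets whose squared distance from $0$ lies in $[1/K_0,K_0]$ are relevant. Discard the others. For a non-empty closed convex set $\cC$ that misses $0$, put $V(\cC)=\log\min_{y\in\cC}y^TWy$. Let $\bar y(\cC)$ be the minimizer, rescaled so that $\bar y^TW\bar y=1$.

Since $|V(\cC_s)|\le\log(K_0K)$, the indices split into at most $Cn$ classes on each of which $\E V(\cC_s)$ varies by at most $1/n$. Fix a class. Let $\cC^-$ be the intersection of its sets and $\cC^+$ the closure of their union. Both miss $0$. By compactness, $\cC^-$ is non-empty and $V(\cC^-)=\sup_sV(\cC_s)$, while clearly $V(\cC^+)=\inf_sV(\cC_s)$. By dominated convergence, $D=V(\cC^-)-V(\cC^+)\ge0$ has $\E D\le1/n$.

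Let $\cC^-\subset\cC\subset\cC^+$, and let $y^-$ and $y$ be the minimizers over $\cC^-$ and $\cC$. Optimality of $y$ gives $y^TW(y^--y)\ge0$. After rescaling, this yields $\bar y(\cC)^TW\bar y(\cC^-)\ge e^{-D/2}$. Hence
\begin{equation}\label{holder}
\|\bar y(\cC)-\bar y(\cC^-)\|^2\le2K(1-e^{-D/2})\le KD.
\end{equation}
The minimizer is unique, so $V(\cC)$ is differentiable in $Z$ with gradient $2Z\bar y\bar y^T/n$. Applying \eqref{holder} to $\cC^+$, we get $\|\nabla D\|\le4K^{3/2}\sqrt{D/n}$. Thus (G2) applies to $\sqrt{D+1/n}$, whose mean is at most $\sqrt{2/n}$. It follows that $\sqrt D\le C\eps_t$ with probability at least $1-e^{-t}$.

Lemma~\ref{core}, with $\varphi$ the convex indicator of $\cC^-$, gives $\|\bar y(\cC^-)\|^2\le(1-d/n)^{-2}+C\eps_t$ with probability at least $1-4e^{-t}$. By \eqref{holder}, this bound extends to the whole class when $K\le K_0$. A union bound over the classes finishes the proof.
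\end{proof}

The last lemma says that no $\beta$ can overfit many environments at once.

\begin{lemma}\label{few}
Let $\eta\le c$ and $\log k\le2\eta^7n$. Outside an event of probability at most $e^{-n}$, if $\bar K\le K_0$, then for every $\beta$ at most $\eta^{-5/2}$ environments satisfy $\hat R_u(\beta)<(1-\eta)R_u(\beta)$.
\end{lemma}
\begin{proof}
Fix a set $T$ of $L=\lceil\eta^{-5/2}\rceil$ environments. Put $v_u(\beta)=b_u(\beta)/\|b_u(\beta)\|$ and $\varrho=\eta/(4K_0)$. Take a maximal $\varrho$-separated set of $\beta$'s for the distance $\max_{u\in T}\|v_u(\beta)-v_u(\beta')\|$.

Associate with $\beta$ the half-space $\{(x,y):y>\beta^Tx\}$. Under $N(0,\Sigma_u)$, the symmetric difference of two such half-spaces has probability equal to the angle between $v_u(\beta)$ and $v_u(\beta')$, divided by $\pi$. Our half-spaces are therefore $\varrho/(\pi L)$-separated under the uniform mixture of these distributions over $T$. A class of VC dimension at most $d$ contains at most $e(d+1)(2e/\delta)^d$ sets that are $\delta$-separated under any given probability measure \citep{haussler}. So our set has at most $(CL/\eta)^d$ points.

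Suppose that $\bar K\le K_0$ and that some $\beta$ has $v_u^TW_uv_u<1-\eta$ for all $u\in T$. Then some point of our set has $v_u^TW_uv_u<1-\eta/2$ for all $u\in T$. For a fixed point this has probability at most $\exp(-Ln\eta^2/16)$, by independence and the $\chi^2$ tail bound. Summing over points and over $T$ gives
$$k^L(CL/\eta)^d\exp(-Ln\eta^2/16)\le e^{-n}$$
for small $\eta$, since $L\eta^2\ge\eta^{-1/2}$.
\end{proof}

We can now prove the theorems, starting with the main one.

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound in \eqref{opt} follows from Theorem~\ref{many}, which is proved below. We prove the other three bounds here.

\emph{Upper bound in \eqref{plug}.} Take $t=4\ell$. For each $u$, condition on the other samples and use Lemma~\ref{reduction}. Case (i) is covered by the $\chi^2$ tail bound at the fixed point $\beta^\circ$, and case (ii) by Lemma~\ref{path}. Use the $\chi^2$ tail bound also at $\beta^*$. With probability at least $1-Cn^{-3}$, for all $u$,
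$$R_u(\hat\beta)\le\big((1-\gamma)^{-2}+C\eps_t\big)\hat R_u(\hat\beta),\qquad\hat R_u(\beta^*)\le(1+C\eps_t)R_u(\beta^*).$$
The weights and intercepts are non-negative, so the same inequalities hold with $f$ and $\hat f$ in place of $R_u$ and $\hat R_u$. Since $\hat f(\hat\beta)\le\hat f(\beta^*)$, we obtain $f(\hat\beta)\le((1-\gamma)^{-2}+C\eps_t)f^*$. We always have $f(\hat\beta)\le\bar K^2f^*$, so \eqref{bad} covers the complementary event.

\emph{Lower bound in \eqref{plug}.} Let $\xi\sim N(0,I_p)$ and $\zeta\sim N(0,1)$ be independent, and let $0<\sigma<1$. Take environments with the laws
$$(X_1,Y_1)\sim\Big(\sigma\xi,\frac{\xi(1)+\zeta}{\sqrt2}\Big),\quad(X_2,Y_2)\sim(\xi,\sigma\zeta),\quad(X_u,Y_u)\sim(\sigma\xi,\sigma\zeta)\ \ (u>2).$$
Then $f^*\le f(0)=1$ and $f(\beta)\ge\|\beta\|^2$. Fix the underlying normal variables and let $\sigma\to0$. Uniformly on bounded sets,
$$\hat R_1(\beta)=\chi-2\sigma z^T\beta+O(\sigma^2),\qquad\hat R_2(\beta)=\beta^TG\beta+O(\sigma),$$
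and $\hat R_u=O(\sigma^2)$ for $u>2$. Here $\E\chi=1$, $z\ne0$ almost surely, and $G=\hat G_2$ is independent of $(\chi,z)$.

For small $\sigma$ we have $\hat R_2(\hat\beta)\le\hat f(0)=\chi$. So $\hat\beta$ stays bounded, and its limit points lie in the ellipsoid $\beta^TG\beta\le\chi$. If $\beta$ is interior to this ellipsoid, then $\hat R_1(\hat\beta)\le\hat f(\beta)=\hat R_1(\beta)$ for small $\sigma$, whence $z^T\hat\beta\ge z^T\beta-O(\sigma)$. Thus $\hat\beta$ converges to the maximizer of $z^T\beta$ on the ellipsoid, and
$$\|\hat\beta\|^2\longrightarrow\chi\,\frac{z^TG^{-2}z}{z^TG^{-1}z}.$$
By rotation invariance, we may replace $z$ by $e_1$ when taking the expectation. The last ratio is then $(G^{-1})_{11}(1+\|\hat\theta\|^2)$, where $\hat\theta$ is the least squares coefficient of the first column of the design on the other $p-1$ columns. These two factors are independent. Moreover, $(G^{-1})_{11}\sim n/\chi^2_{n-p+1}$ and $\E\|\hat\theta\|^2=(p-1)/(n-p)$. Fatou's lemma gives
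$$\Gamma(\hat\beta)\ge\frac{n(n-1)}{(n-p-1)(n-p)}\ge\frac1{(1-\gamma)^2}.$$

\emph{Lower bound in \eqref{opt}.} This is the classical bound for one regression. Let $X_1\sim N(0,I_p)$ and $Y_1=\theta^TX_1+\zeta$, with $\theta\in[-L,L]^p$. For $u>1$, let $\Sigma_u=(1+pL^2)^{-1}I$. Then $f^*=1$ and $f(\beta)\ge1+\|\beta-\theta\|^2$. The prior with density proportional to $\prod_j\cos^2(\pi\theta_j/2L)$ has Fisher information $\pi^2L^{-2}I$. Conditionally on the design, the van Trees inequality \citep{gl} bounds the Bayes risk for $\theta$ from below by $\tr(n\hat G_1+\pi^2L^{-2}I)^{-1}$. Taking expectations and letting $L\to\infty$, we get $\Gamma^*\ge1+p/(n-p-1)\ge(1-\gamma)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{subg}]
We use the matrix deviation inequality of \citet{lmpv}. If $T$ is a fixed subset of the unit sphere with Gaussian width $\mathrm w(T)$, then with probability at least $1-2e^{-t'}$,
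$$\sup_{v\in T}\big|\|Zv\|-\sqrt n\big|\le C\big(\mathrm w(T)+\sqrt{t'}\big).$$
Take $t'=t+\log k$. With $T$ the whole sphere, we may assume that $E_u=W_u-I$ satisfies $\|E_u\|_\op\le C\sqrt{(d+t')/n}\le1/4$ for all $u$.

Fix $u$, condition on the other samples, and take $(\cC_s)$ from Lemma~\ref{reduction}. Let $z_s$ be the point of $\cC_s$ nearest to $0$. Let $T$ consist of the directions $v_s=z_s/\|z_s\|$ with $1/2\le\|z_s\|\le2$. For $s<s'$ we have $z_s^Tz_{s'}\ge\|z_{s'}\|^2$, and so, within $T$,
$$\|v_s-v_{s'}\|^2\le4\big(\|z_s\|-\|z_{s'}\|\big).$$
Thus $T$ is covered by $C/\varrho^2$ balls of radius $\varrho$, and Dudley's entropy bound gives $\mathrm w(T)\le C$. Add to $T$ the directions of $b_u(\beta^\circ)$ and $b_u(\beta^*)$. With probability at least $1-2e^{-t'}$, we have $|v^TE_uv|\le C\eps_{t'}$ for all $v\in T$.

In case (ii) of Lemma~\ref{reduction}, optimality gives $\hat y^TW_u(z_s-\hat y)\ge0$ and $z_s^T(\hat y-z_s)\ge0$. Adding these, we get $\|\hat y-z_s\|^2\le-\hat y^TE_u(\hat y-z_s)$. Hence $\|\hat y-z_s\|\le\|E_u\|_\op\|\hat y\|$. As $4/5\le\|\hat y\|^2\le4/3$, it follows that $v_s\in T$. It also follows that $\hat v=\hat y/\|\hat y\|$ is within $2\|E_u\|_\op$ of $v_s$. Therefore
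$$\Big|\frac{\hat R_u(\hat\beta)}{R_u(\hat\beta)}-1\Big|=|\hat v^TE_u\hat v|\le|v_s^TE_uv_s|+4\|E_u\|_\op^2\le C\Big(\frac pn+\eps_{t'}\Big).$$
The same bound is immediate in case (i), and at $\beta^*$. Take a union bound over $u$ and use $\hat f(\hat\beta)\le\hat f(\beta^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{remlthm}]
Put $s_u(\lambda)=\tr(\hat G_u\hat G_\lambda^{-1})/n$ and $\delta_u(\lambda)=\lambda_us_u(\lambda)\in[0,\gamma]$. The $u$th partial derivative of the criterion in \eqref{reml} is
$$(n-p)\hat R_u(\beta_\lambda)/\hat h(\lambda)+ns_u(\lambda).$$
The $\lambda$-weighted sum of these derivatives is $n$, so at $\check\lambda$ each of them is at most $n$. That is,
\begin{equation}\label{kkt}
\hat R_u(\check\beta)\le\hat h(\check\lambda)\,\frac{1-s_u(\check\lambda)}{1-\gamma}\qquad(1\le u\le k).
\end{equation}
In particular, $s_u(\check\lambda)\le1$, $\hat G_u\preceq n\hat G_{\check\lambda}$ and $f(\check\beta)\le C\bar K^2f^*$.

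Let $\Lambda=\{n^{-5},2n^{-5},\dots,1\}^k$ and $\mathcal N=\{1/n,2/n,\dots,1\}^k$. For $\lambda\in\Lambda$ and $\nu\in\mathcal N$, let $\beta^\dagger$ minimize the population function $\sum_u\lambda_u\nu_uR_u$, and let $h^\dagger$ be the minimum. Write $b_u=b_u(\beta_\lambda)$ and $b_u^\dagger=b_u(\beta^\dagger)$.

For each $u$, condition on the other samples and apply Lemma~\ref{core} with $y=b_u^\dagger/\|b_u^\dagger\|$. The penalty is $\varphi(b_u(\beta))=\sum_{v\ne u}\lambda_v\hat R_v(\beta)/(2\lambda_u)$, and it is infinite off the hyperplane. For this penalty $\alpha=1-\delta_u(\lambda)$. Take $t=10k\log n$ and a union bound over $u$, $\lambda$ and $\nu$. With probability at least $1-Cn^{-3}$, we have $\bar K\le K_0$ and
\begin{equation}\label{gcv}
R_u(\beta_\lambda)\le(1+C\eps_t)\frac{\hat R_u(\beta_\lambda)}{(1-\delta_u)^2},\qquad\big|b_u^{\dagger T}\big(W_ub_u-(1-\delta_u)b_u\big)\big|\le C\eps_t\|b_u^\dagger\|\|b_u\|.
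\end{equation}
By \eqref{bad}, it suffices to work on this event.

Choose $\lambda\in\Lambda$ with $\check\lambda_u\le\lambda_u\le\check\lambda_u+n^{-5}$ for all $u$. Then $s_u(\lambda)\le s_u(\check\lambda)$. By \eqref{kkt} and $k\le n$,
$$\hat h(\check\lambda)\le\hat h(\lambda)\le\sum_u\lambda_u\hat R_u(\check\beta)\le(1+Cn^{-4})\hat h(\check\lambda)\le Cf^*.$$
Also $(\beta_\lambda-\check\beta)^T\hat G_{\check\lambda}(\beta_\lambda-\check\beta)\le\hat h(\lambda)-\hat h(\check\lambda)$. Since $\hat G_u\preceq n\hat G_{\check\lambda}$, this gives $\|b_u(\beta_\lambda)-b_u(\check\beta)\|^2\le Cn^{-3}f^*$. So both $R_u$ and $\hat R_u$ differ by at most $Cf^*/n$ between $\check\beta$ and $\beta_\lambda$. Writing $s_u=s_u(\lambda)$, we obtain
\begin{equation}\label{kkt2}
\hat R_u(\beta_\lambda)\le\hat h(\lambda)\frac{1-s_u}{1-\gamma}+\frac{Cf^*}n.
\end{equation}

Next choose $\nu\in\mathcal N$ with $|\nu_v-(1-\delta_v(\lambda))|\le1/n$ for all $v$. The normal equations of the two least squares problems give
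$$\hat h(\lambda)=\sum_v\lambda_vb_v^{\dagger T}W_vb_v,\qquad h^\dagger=\sum_v\lambda_v\nu_vb_v^{\dagger T}b_v.$$
By \eqref{gcv} and the Cauchy--Schwarz inequality, $|\hat h(\lambda)-h^\dagger|\le C\eps_t(\hat h(\lambda)h^\dagger)^{1/2}$. Evaluating at $\beta^*$ gives $h^\dagger\le f^*\sum_v\lambda_v\nu_v$. Hence, for each $u$,
\begin{equation}\label{optimism}
\hat h(\lambda)\le f^*\Big(1-\sum_v\lambda_v\delta_v+C\eps_t\Big)\le f^*(1-\lambda_u^2s_u+C\eps_t).
\end{equation}
Combining \eqref{gcv}, \eqref{kkt2} and \eqref{optimism}, we get
$$\frac{R_u(\check\beta)}{f^*}\le\frac1{1-\gamma}\cdot\frac{(1-s_u)(1-\lambda_u^2s_u)}{(1-\lambda_us_u)^2}+C\eps_t.$$
The second fraction is at most one, because
$$(1-\lambda_us_u)^2-(1-s_u)(1-\lambda_u^2s_u)=s_u(1-\lambda_u)^2\ge0.$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
In this proof, $W_u$, $K_u$ and $\hat R_u$ refer to the $n'=n-\lceil\eta n\rceil$ training observations. Put $\gamma'=d/n'\le\gamma+C\eta$. For small $\eta$ we have $|\cG|\le\eta^{-4}$. Each round examines at most $|\cG|^{\eta^{-4}+1}$ candidates, which gives the stated number of convex programs. The total number of candidates is at most $\exp(C\eta^{-4}\ell)$.

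Comparing a candidate $\beta=\beta_{S,\mu}$ with the minimizer of $\hat f$, we find
\begin{equation}\label{width}
\eta^5\hat f(\beta)\le F_{S,\mu}(\beta)\le2\eta^{-5}\hat s.
\end{equation}
In particular, we always have $f(\tilde\beta)\le2\eta^{-10}\bar K^2f^*$.

\emph{Step 1: the good event.} Define $T_u(b)=\|b\|\,W_ub/(b^TW_ub)^{1/2}$, with $T_u(0)=0$. Take $t=C\eta^{-4}\ell\le C\eta^3n$. With probability at least $1-Cn^{-4}$, the following hold.
\begin{itemize}
\item[(a)] $\bar K\le K_0$, and $\hat R_u(\beta^*)\le(1+\eta)f^*$ for all $u$.
\item[(b)] For each candidate $\beta_{S,\mu}$ and each $u\in S$, the vector $b=b_u(\beta_{S,\mu})$ satisfies $\|T_u(b)-b\|\le(\sqrt{\gamma'}+C\eta)\|b\|$.
\item[(c)] At each candidate, $|\tilde R_u/R_u-1|\le C\eta$ for all $u$.
\item[(d)] At each $\beta$, at most $\eta^{-5/2}$ environments have $\hat R_u<(1-\eta)R_u$.
\end{itemize}
Indeed, (a) and (c) follow from (G1) and $\chi^2$ tail bounds, and (d) is Lemma~\ref{few}. For (b), note that $F_{S,\mu}-\mu_u\hat R_u$ is convex and does not depend on sample $u$. So the first and third inequalities in \eqref{three} apply conditionally, and we take a union bound over the candidates. Since $\eta\ge n^{-1/7}$, \eqref{bad} allows us to work on this event. Note that on it each $T_u$ is $C$-Lipschitz.

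\emph{Step 2: a good response to every $\lambda$.} Let $\lambda\in\Delta_k$ and $S=\{u:\lambda_u\ge\eta^4\}$. We claim that some candidate $\beta'$ with this $S$ satisfies
\begin{equation}\label{response}
\sum_{u=1}^k\lambda_uR_u(\beta')\le\Big(\frac1{1-\gamma}+C\eta\Big)f^*.
\end{equation}
Put $\lambda_0=\sum_{v\notin S}\lambda_v$, $\mu_0=\lambda_0+\eta$ and $g=\max_{v\notin S}\hat R_v$. The map
$$(\mu_u)_{u\in S}\longmapsto\Big(\lambda_u\sqrt{R_u(\beta_{S,\mu})/\hat R_u(\beta_{S,\mu})}\Big)_{u\in S}$$
is continuous and sends the box $\prod_{u\in S}[\lambda_uK_0^{-1/2},\lambda_uK_0^{1/2}]$ into itself. By Brouwer's theorem it has a fixed point $\mu$. Round all entries, including $\mu_0$, up to $\cG$. This gives $\mu'$ with $\mu\le\mu'\le(1+\eta^3)\mu$.

Let $\beta=\beta_{S,\mu}$ and $\beta'=\beta_{S,\mu'}$. Write $b_u$, $b_u'$ and $b_u^*$ for the images of $\beta$, $\beta'$ and $\beta^*$. We have
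$$F_{S,\mu}(\beta')\le F_{S,\mu'}(\beta')\le F_{S,\mu'}(\beta)\le(1+\eta^3)F_{S,\mu}(\beta),\qquad F_{S,\mu}(\beta)\le Cf^*.$$
Since $\beta$ minimizes $F_{S,\mu}$, the difference $F_{S,\mu}(\beta')-F_{S,\mu}(\beta)$ is at least $\sum_{u\in S}\mu_u(b_u'-b_u)^TW_u(b_u'-b_u)$. Consequently,
\begin{equation}\label{round}
\sum_{u\in S}\lambda_u\|b_u'-b_u\|^2\le C\eta^3f^*,\qquad\sum_{u\in S}\lambda_u\|b_u'\|^2\le Cf^*.
\end{equation}

For $u\in S$, define $z_u$ by $\mu_u'W_ub_u'=\lambda_u(b_u'+z_u)$. The fixed point equation says that $\mu_uW_ub_u=\lambda_uT_u(b_u)$. Together with the Lipschitz property of $T_u$ and with (b) at $\beta'$, it gives
$$\|z_u\|\le(\sqrt{\gamma'}+C\eta)\|b_u'\|+C\|b_u'-b_u\|.$$
By \eqref{round},
\begin{equation}\label{noise}
\sum_{u\in S}\lambda_u\|z_u\|^2\le\gamma'\sum_{u\in S}\lambda_uR_u(\beta')+C\eta f^*.
\end{equation}
Optimality of $\beta'$ and convexity of $g$ give
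$$\sum_{u\in S}2\lambda_u(b_u'+z_u)^T(b_u'-b_u^*)+\mu_0'\big(g(\beta')-g(\beta^*)\big)\le0.$$
Completing the square,
$$2(b_u'+z_u)^T(b_u'-b_u^*)=R_u(\beta')-R_u(\beta^*)-\|z_u\|^2+\|b_u'-b_u^*+z_u\|^2.$$
Drop the last term and use \eqref{noise} and (a). The result is
\begin{equation}\label{heavy}
(1-\gamma')\sum_{u\in S}\lambda_uR_u(\beta')+\mu_0'g(\beta')\le(1+C\eta)f^*.
\end{equation}
Each environment outside $S$ has weight less than $\eta^4$. So (a) and (d) give
$$\sum_{v\notin S}\lambda_vR_v(\beta')\le\Big(\frac{\lambda_0}{1-\eta}+K_0\eta^{3/2}\Big)g(\beta')\le\frac{\mu_0'g(\beta')}{1-\eta}.$$
With \eqref{heavy}, this proves \eqref{response}.

\emph{Step 3: averaging.} Put $x_u^j=\eta^{12}\tilde R_u(\beta_j)/\hat s$. By \eqref{width}, (a) and (c), we have $0\le x_u^j\le\eta$. On this range, $e^x\le1+(1+\eta)x$. Hence
$$\frac1k\sum_u\exp\Big(\sum_jx_u^j\Big)=\prod_j\sum_u\lambda_u^je^{x_u^j}\le\exp\Big((1+\eta)\sum_j\sum_u\lambda_u^jx_u^j\Big).$$
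Taking logarithms, we get for every $v$ that
$$\frac1J\sum_j\tilde R_v(\beta_j)\le\frac{1+\eta}J\sum_j\sum_u\lambda_u^j\tilde R_u(\beta_j)+\eta\hat s.$$
By (a), (c), \eqref{response} and the choice of $\beta_j$, the right side is at most $((1-\gamma)^{-1}+C\eta)f^*$. By (c) and convexity, the left side is at least $(1-C\eta)R_v(\tilde\beta)$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{limits}]
(a) Let $X_u\sim N(0,I_p)$ and $Y_u=\pm aX_u(1)+\zeta_u$, with the plus sign exactly when $u\le k/2$. Under $P_0$, all the independent centred normal noises $\zeta_u$ have variance one. Under $P_u$, the variance of $\zeta_u$ is changed to $1+4a^2$. Then $f^*=1+4a^2$ under $P_u$, and $f(\beta)\ge1+5a^2$ unless $\beta(1)$ has the sign attached to $u$.

Mix the $P_u$ uniformly over the environments of one sign. The $\chi^2$ divergence of either mixture from $P_0$ is at most $\big((1-16a^4)^{-n/2}-1\big)/\lfloor k/2\rfloor$. This is below $1/16$ when $a^4=c(\log k)/n$. The two mixtures are then within total variation distance $1/4$. So under some $P_u$, any given estimator misses the sign with probability at least $3/8$. Hence $\Gamma^*\ge1+ca^2$.

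(b) Let $X_1,X_2\sim N(0,I_p)$, $Y_1=\zeta_1$ and $Y_2=\theta^TX_2+\zeta_2$, with independent standard normal noises. Draw $\theta$ uniformly from $\{\pm a\}^p$, where $a=1/(4\sqrt n)$, and put $s=\|\theta\|=\sqrt\gamma/4$. Then
$$f(\beta)=\max\big(1+\|\beta\|^2,\ 3-\|\beta-\theta\|^2\big).$$
Taking $\beta=-(1-s/2)\theta/s$ shows that $f^*\le2-s+s^2/4$. If $\|\beta\|>1$, then $f(\beta)>2$. Otherwise we average the two terms and get $f(\beta)\ge2+\beta^T\theta-s^2/2$. So every estimator has Bayes risk at least $2-s^2/2-\E\|\bar\theta\|$, where $\bar\theta$ is the posterior mean.

If the other coordinates of $\theta$ are revealed, the posterior mean of $\theta_j$ is $a\tanh(aU_j)$. Here $U_j=x_j^T(\theta_jx_j+\zeta)$, where $x_j$ is the $j$th column of the design and $\zeta$ is the noise vector in environment~2. We have $a^2\E U_j^2=a^4n(n+2)+a^2n<1/9$. By Jensen's inequality, $\E\|\bar\theta\|\le s/3$. The Bayes excess risk is therefore at least $2s/3-3s^2/4\ge23s/48$. Dividing by $f^*\le2$ gives the claim.
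\end{proof}

\end{document}
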